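# SPARSE BAYESIAN LEARNING IS STABLE UNDER UNMODELED NOISE FOR GAUSSIAN DICTIONARIES OF BOUNDED OVERCOMPLETENESS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Sparse Bayesian learning (SBL) has been observed to work well even when its noise variance is set far too low, so that it fits the noise almost exactly. We prove that it is stable in this situation. We assume an $N\times M$ Gaussian dictionary, with $M/N$ bounded and bounded away from one, and weights and noise that are independent of the dictionary.

First, we show that the evidence controls the reconstruction error, uniformly over all hyperparameters. Second, we show that the EM iteration, started from large hyperparameters, brings the error within a constant factor of the unknown noise level and keeps it there forever. This holds for arbitrary magnitudes when the sparsity is a small fraction of $N$. If the magnitudes are spread over a large enough constant number of octaves, it holds for sparsity up to any fixed fraction of $N$ below one, beyond the range of Basis Pursuit. Third, for sparsity up to such a fraction, exact recovery without noise implies stability under sufficiently small noise, for any magnitudes and initialization. All statements hold with high probability, and the constants do not depend on $N$.

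## 1. INTRODUCTION

A method for selecting a few columns from an overcomplete dictionary must tolerate errors in the data, and the size of those errors is seldom known. We consider the model

$$t=\Phi w+\epsilon, \tag{1}$$

where $\Phi\in\mathbb R^{N\times M}$ has $M>N$ columns $\phi_j$, the weight vector $w$ is sparse or nearly so, and $\epsilon$ is an unknown perturbation.

Wipf and Rao [1] brought Tipping's SBL framework [2] to this problem. They showed that local maxima of the evidence have at most $N$ nonzero entries. Their second experiment applied SBL to noisy data without letting it adapt to the noise, and found it more robust than Basis Pursuit (BP) [3] and FOCUSS [4].

Sparsity of the maxima does not explain this observation. A solution that fits the noise generically needs $N$ columns, most of them spurious. These columns are chosen adaptively and form a square matrix, which can be very ill conditioned.

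Later theory describes the extrema of the SBL cost [5, 6]. In particular, [6] shows that sufficiently unequal weight magnitudes remove spurious extrema in the noiseless problem. Other work treats orthogonal designs [7], support recovery from multiple measurement vectors [8], a stepwise variant [9], and the large-system limit of stationary points [10]. We know of no earlier error bound for the EM iterates when the noise is ignored.

More is known about other methods. With random dictionaries, BP is stable under ignored noise when the sparsity is low enough [11, 12], as are global $\ell_p$ minimizers [13]. However, BP fails above the Donoho–Tanner threshold [14], and the noise sensitivity of even optimally tuned $\ell_1$ regularization diverges there [15]. Reweighting improves the threshold for suitable weight distributions [16]. Stability up to the information-theoretic limit is known for decoders that are given the weight distribution [17], and can be achieved efficiently with specially designed dictionaries [18].

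This paper proves that the unmodified SBL iteration is stable under ignored noise, for Gaussian dictionaries with $M/N$ bounded and bounded away from one, and for $w,\epsilon$ independent of $\Phi$. With well-spread magnitudes and a large initialization, the guarantee extends to any fixed sparsity fraction below one. The algorithm is not given the sparsity, the weight distribution or the noise level.

The proof has two parts. We follow the iteration until it reaches the scale of the noise, at which point it has essentially the evidence of an oracle. We then show that no inaccurate model has that much evidence. Since EM never lowers the evidence, the later overfitting needs no separate analysis. The first part uses an orthogonality argument familiar from reweighted least squares [19]. The second views the evidence as a penalty on the weights, as in [6], and balances nets against small-ball probabilities, as in [20].

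## 2. SPARSE BAYESIAN LEARNING

We first recall the algorithm, and then fix the notation and assumptions.

### 2.1. Evidence and the EM Iteration

SBL assigns the prior $\mathcal N(0,\gamma_j)$ to each weight and assumes a noise variance $\sigma^2\ge0$. Here $\sigma$ is only a parameter of the algorithm and need not be related to $\epsilon$. Put $\Gamma=\mathrm{diag}(\gamma)$ and $\Sigma_t=\sigma^2I+\Phi\Gamma\Phi^T$. Up to a constant, minus twice the log evidence is

$$L(\gamma)=\log|\Sigma_t|+t^T\Sigma_t^{-1}t. \tag{2}$$

The posterior mean and variances are

$$\mu=\Gamma\Phi^T\Sigma_t^{-1}t,\qquad v_j=\gamma_j-\gamma_j^2\,\phi_j^T\Sigma_t^{-1}\phi_j, \tag{3}$$

and the EM update is

$$\gamma_j^+=\mu_j^2+v_j. \tag{4}$$

This update never increases $L$ when $\sigma>0$ [21]. By continuity, the same holds for $\sigma=0$ and positive $\gamma$. We write $\gamma^{(n)}$ and $\mu^{(n)}$ for the iterates.

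We use two standard identities:

$$t^T\Sigma_t^{-1}t=\min_x\Big\{\sum_i\frac{x_i^2}{\gamma_i}+\frac{\|t-\Phi x\|^2}{\sigma^2}\Big\}, \tag{5}$$

$$\frac1{v_j}=\min_{x:\,x_j=1}\Big\{\sum_i\frac{x_i^2}{\gamma_i}+\frac{\|\Phi x\|^2}{\sigma^2}\Big\}. \tag{6}$$

The minimum in (5) is attained at $\mu$. A fraction with zero denominator is $0$ if its numerator vanishes and $\infty$ otherwise. All norms are Euclidean or spectral.

### 2.2. Scales of the Weights

For a level $\lambda>0$, define

$$B(\lambda)=\{j:w_j^2\ge\lambda\},\qquad K(\lambda)=\sum_j\min\Big\{\frac{w_j^2}{\lambda},\frac{\lambda}{w_j^2}\Big\},$$

$$\Lambda(\lambda)=N\log\lambda+\sum_j\log_+\frac{w_j^2}{\lambda}.$$

Thus $B(\lambda)$ indexes the weights above the level, and $K(\lambda)$ is a soft count of the weights near it. Up to $O(N)$, $\Lambda(\lambda)$ will bound the cost of an oracle that knows the weights above the level.

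### 2.3. Dictionary and Constants

Fix $0<\eta<1/2$. The entries of $\Phi$ are independent $\mathcal N(0,1/N)$ variables, and

$$(1+\eta)N\le M\le N/\eta.$$

The vectors $w$ and $\epsilon$ are fixed. Vectors independent of $\Phi$ are covered by conditioning.

The letter $C$ denotes a large constant that depends only on $\eta$ and may change from line to line. Four small constants $\xi,\theta,\delta,\zeta$ are chosen in that order, each sufficiently small in terms of $\eta$ and its predecessors. The constant $C$ never depends on these four.

The final constants $c$ and $C_0$ are chosen last and also depend only on $\eta$. "With high probability" means with probability at least $1-C_0e^{-cN}$.

## 3. STABILITY UNDER UNMODELED NOISE

The theorem rests on six lemmas. Lemma 1 collects properties of $\Phi$. Lemmas 2–4 take the iteration down to the oracle cost, and Lemmas 5 and 6 show that a low cost forces a small error.

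For a set $B=B(\lambda)$ of size $b\le(1-\eta)N$, put

$$d=M-N,\qquad \kappa=\frac d{N-b},\qquad \beta=\frac d{M-b}=\frac\kappa{1+\kappa}.$$

Then $\eta\le\kappa\le\eta^{-2}$. Let $P$ be the coordinate projection onto $B^c$, let the columns of $Z$ be a basis of $\ker\Phi$, and set

$$G=Z(Z^TPZ)^{-1}Z^T,\qquad H=\kappa I-(I+\kappa P)G.$$

**Lemma 1:** With high probability, the following hold for all such sets $B$.

(a) The singular values of $\Phi$ lie in $[1/C,C]$. Every $N\times N$ minor of $[\Phi,\,I]$ has modulus at least $e^{-CN}$.

(b) If $|F|\le\theta M$ and $z\in\ker\Phi$, then $\|z\|\le C\|z_{(B\cup F)^c}\|$.

(c) We have $\|H\|\le C$, and $\|H_{FF}\|\le\xi$ whenever $|F|\le\theta M$. Also, $G_{jj}\le\beta+\zeta$ for $j\notin B$.

(d) For each $j$ there is $z\in\ker\Phi$ with $z_j=1$ such that, with $E=B^c\setminus\{j\}$:

- $\|z_E\|^2\le1/\kappa+\zeta$;
- $\sum_{i\in O\setminus\{j\}}z_i^2\ge\delta^3/C$ for every $O\subset B^c$ with $|O|>\delta M$;
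- $\sum_{i\in B\setminus\{j\}}p_iz_i^2\le C\zeta^{1/4}$ whenever $p_i\in[0,1]$ and $\sum_i p_i^2\le\zeta N$.

*Proof:* We may assume that $N$ is large. There are at most $N+1$ sets $B$, all deterministic, so it suffices to treat one. We use two facts about an $m\times n$ standard Gaussian matrix $X$ with $m\ge n$:

- Its singular values lie within $\sqrt n+s$ of $\sqrt m$ with probability at least $1-2e^{-s^2/2}$ [22, Cor. 5.35].
- For an independent standard Gaussian vector $g$, the quantity $g^T(X^TX)^{-1}g$ is distributed as a ratio $\chi^2_n/\chi^2_{m-n+1}$ of independent variables [23, Thm. 3.2.12].

(a) The first fact gives the singular values. Up to sign, a minor of $[\Phi,\,I]$ is an $m\times m$ minor $\Delta$ of $\Phi$, for some $0\le m\le N$. Its modulus is distributed as $N^{-m/2}\prod_{i\le m}\chi_i$, with independent factors. Since $\mathbb E\chi_i^{-1/2}\le Ci^{-1/4}$,

$$\mathbb E|\Delta|^{-1/2}\le C^m(N^m/m!)^{1/4}\le C^N.$$

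Apply Markov's inequality and a union bound over at most $2^{M+N}$ minors.

(b) The subspace $\ker\Phi$ is uniformly distributed. We may therefore take $Z$ to be an $M\times d$ standard Gaussian matrix. The submatrix $Z_{(B\cup F)^c}$ has at least $d+\eta N/2$ rows. Its least singular value is thus at least $\sqrt N/C$, except with probability $2e^{-N/C}$. For small $\theta$ this allows a union bound over $F$. Since $\|Z\|\le C\sqrt N$, (b) follows.

(c) The same estimates give $\|G\|\le C$, and hence $\|H\|\le C$. Take fixed unit vectors $u$ and $u'$ supported on $B$ and $B^c$, respectively. Then

$$u^TGu\sim\frac{\chi^2_d}{\chi^2_{N-b+1}},\qquad u'^TGu'\sim\mathrm{Beta}\Big(\frac d2,\frac{N-b}2\Big).$$

These concentrate at $\kappa$ and $\beta$. Given $Z_{B^c}$, the cross term $u^TGu'$ is a centered Gaussian with variance at most $\|(Z^TPZ)^{-1}\|\le C/N$.

Because $\kappa=(1+\kappa)\beta$, each of $u^THu$, $u'^THu'$, $u^THu'$ and $u'^THu$ exceeds $s\le1$ in modulus with probability at most $Ce^{-s^2N/C}$. Take $s=\xi/10$ and use $1/4$-nets of the unit spheres on $F\cap B$ and $F\setminus B$. Over all $F$, the union has at most $\exp(C\theta N\log(e/\theta))$ terms, which suffices for small $\theta$. The bound on $G_{jj}$ follows from the beta law.

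(d) Choose $z=Zx$ to minimize $\|z_E\|$ subject to $z_j=1$. Then $\|z_E\|^2\sim\chi^2_{|E|-d+1}/\chi^2_d$, which lies within $\zeta$ of $1/\kappa$ with high probability.

By rotation invariance, $z_E/\|z_E\|$ has the law of $g/\|g\|$ for a standard Gaussian vector $g$. With high probability, $\|g\|^2\le2M$ and at most $\delta M/2$ entries of $g$ have modulus below $\delta/4$. This proves the second assertion.

Finally, $x$ is independent of the rows of $Z$ indexed by $B\setminus\{j\}$, and $\|x\|^2\le C/N$. On those rows $z_i=\|x\|g_i$, with independent standard Gaussians $g_i$. For $T=\zeta^{-1/4}$,

$$\sum p_ig_i^2\le T\sum p_i+\sum(g_i^2-T)_+.$$

The first term is at most $\zeta^{1/4}N$ by Cauchy–Schwarz. The second has mean at most $3N/T$. By Bernstein's inequality it is at most $4\zeta^{1/4}N$ with high probability. ∎

Lemmas 2–4 are deterministic statements on this event. Define the spread

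$$r(\gamma,\lambda)=\frac1{\lambda\,(M-|B(\lambda)|)}\sum_{j\notin B(\lambda)}\gamma_j.$$

The next lemma shows that EM equalizes the hyperparameters of the unused columns as it shrinks them.

**Lemma 2:** Let $B=B(\lambda)$ have size $b\le(1-\eta)N$, and write $r=r(\gamma,\lambda)$. Suppose that $\gamma_j\ge\lambda$ for all $j$, and that

$$\sigma^2\le\zeta\lambda,\qquad \sum_{j\in B}(\lambda/\gamma_j)^2\le\zeta N,\qquad \sum_{j\notin B}\mu_j^2\le\zeta\sum_{j\notin B}\gamma_j.$$

Then there is $\lambda^+\in[\lambda/C,(1-1/C)\lambda]$ such that $v_j\ge\lambda^+$ for all $j$, and

$$\frac1{\lambda^+(M-b)}\sum_{j\notin B}\gamma_j^+\le\max\big\{1+\tfrac12\sqrt\delta,\ (1-\delta^5)r\big\}. \tag{7}$$

*Proof:* Rescale so that $\lambda=1$, and let $O=\{j\notin B:\gamma_j>1+\delta\}$. Inserting the vector of Lemma 1(d) into (6) gives

$$\frac1{v_j}\le\frac1\beta+C\zeta^{1/4}-\frac{\delta^4}C\,\mathbf 1\{|O|>\delta M\}. \tag{8}$$

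Let $v^0_j$ be the posterior variance for $\sigma=0$. It is the $j$th diagonal entry of $Z(Z^T\Gamma^{-1}Z)^{-1}Z^T$. Since $\sigma^2I\preceq C\zeta\,\Phi\Gamma\Phi^T$, (3) gives $v_j\le v_j^0+C\zeta\gamma_j$.

The matrix $U=Z_{B^c}(Z^TPZ)^{-1/2}$ has orthonormal columns, and $UU^T=G_{B^cB^c}$. Dropping the rows in $B$ from $Z^T\Gamma^{-1}Z$ can only increase its inverse. Hence

$$\sum_{j\notin B}\gamma_j^+\le\mathrm{tr}\big[(U^T\Gamma_{B^c}^{-1}U)^{-1}\big]+C\zeta r(M-b). \tag{9}$$

Suppose first that $|O|>\delta M$. By (8), we may take $\lambda^+=\beta(1+3\delta^5)$. The inequality $(U^T\Gamma_{B^c}^{-1}U)^{-1}\preceq U^T\Gamma_{B^c}U$ bounds the trace in (9) by

$$\sum_{j\notin B}G_{jj}\gamma_j\le(\beta+\zeta)r(M-b).$$

This proves (7) in the first case.

Now suppose that $|O|\le\delta M$, and take $\lambda^+=\beta(1-\delta)$. With $P_O$ the coordinate projection onto $O$,

$$U^T\Gamma_{B^c}^{-1}U\succeq(1+\delta)^{-1}U^T(I-P_O)U.$$

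All but at most $|O|$ eigenvalues of $U^T(I-P_O)U$ equal one. The others are at least $1/C$, by Lemma 1(b). The trace in (9) is therefore at most $(1+\delta)(d+C\delta M)$.

It follows that the left side of (7) is at most $1+C\delta+C\zeta r$. This is at most $1+\frac12\sqrt\delta$ if $r\le3$, and at most $(1-\delta^5)r$ otherwise. ∎

Put $a=\frac14(1+\eta^{-2})^{-2}$. Let $D=\{j:\gamma_j<aw_j^2\}$ index the weights that the model has so far missed. We call $\gamma$ **$\lambda$-regular** if

$$\min_j\gamma_j\ge\lambda,\qquad r(\gamma,\lambda)\le1+\sqrt\delta,\qquad \sum_{j\in D}w_j^2\le\zeta^2N\lambda. \tag{10}$$

**Lemma 3:** Suppose that $\gamma$ is $\lambda$-regular and that

$$|B(\lambda)|\le(1-\eta)N,\qquad K(\lambda)\le\zeta^3N,\qquad \|\epsilon\|^2+N\sigma^2\le\zeta^3N\lambda.$$

Then $\gamma^+$ is $\lambda^+$-regular for some $\lambda^+\in[\lambda/C,(1-1/C)\lambda]$, and

$$\sum_j(\gamma_j^+-2w_j^2)_+\le CN\lambda. \tag{11}$$

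*Proof:* Again take $\lambda=1$, and put $u_j=w_j/\gamma_j$. Outside $D$ we have $\gamma_j\ge\max\{1,aw_j^2\}$. Therefore

$$\|u_{D^c}\|^2\le K(1)/a^2\le C\zeta^3N,\qquad \|u\|\le2\zeta\sqrt N,\qquad |D|\le\zeta^2N. \tag{12}$$

Since $1/\gamma_j\le|u_j|$ on $B$, we also have $\sum_{j\in B}\gamma_j^{-2}\le4\zeta^2N$. Together with (10), these bounds show that

$$F_0=D\cup\{j\in B:\gamma_j<1/\xi\}\cup\{j\notin B:\gamma_j>1+\xi\}$$

has at most $\zeta^2N+4\zeta^2N/\xi^2+\sqrt\delta M/\xi\le\theta M/2$ elements.

*The posterior mean.* Define

$$q=\Sigma_t^{-1}t,\quad y=\Phi^Tq,\quad f=\Phi^\dagger(\epsilon-\sigma^2q),\quad z=\mu-w-f.$$

Because $\Phi\mu=t-\sigma^2q$, the vector $z$ lies in $\ker\Phi$ and is orthogonal to $y$. Moreover,

$$y_j=\mu_j/\gamma_j=u_j+(z_j+f_j)/\gamma_j. \tag{13}$$

Orthogonality gives $\sum z_j^2/\gamma_j\le(\|u\|+\|f\|)\|z\|$. Lemma 1(b), applied to $F_0$, gives $\|z\|^2\le C\sum z_j^2/\gamma_j$. Consequently $\|z\|+\|y\|\le C(\|u\|+\|f\|)$.

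Also, $\|f\|\le C\|\epsilon\|+C\sigma^2\|y\|$ and $\sigma^2\le\zeta^3$. Combining these estimates yields

$$\|z\|+\|y\|+\|\mu-w\|\le C\zeta\sqrt N,\qquad \|f\|\le C\zeta^{3/2}\sqrt N. \tag{14}$$

*The first two conditions in (10).* By (14),

$$\sum_{j\notin B}\mu_j^2\le2K(1)+2\|\mu-w\|^2\le C\zeta^2N.$$

Lemma 2 therefore applies. It supplies $\lambda^+$ with $\min_j\gamma_j^+\ge\lambda^+$, and the right side of (7) is at most $1+\sqrt\delta-\delta^5$.

Each index in $B(\lambda^+)\setminus B$ contributes at least $1/C$ to $K(1)$. There are thus at most $C\zeta^3N$ such indices. Removing them raises the average in (7) by a factor of at most $1+C\zeta^3$. Hence $r(\gamma^+,\lambda^+)\le1+\sqrt\delta$.

*The missed weights.* Let $D^+=\{j:\gamma_j^+<aw_j^2\}$. For $j\in D^+$ we have $|\mu_j|<\sqrt a\,|w_j|$ and $w_j^2>\lambda^+/a$. Thus $|\mu_j-w_j|\ge1/C$, and (14) gives $|D^+|\le C\zeta^2N$. The set $F=F_0\cup D^+$ therefore has size at most $\theta M$.

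Put $h=y-Pz$. The relation $Z^Ty=0$ gives $z=-Gh$, and hence $z+\kappa y=Hh$. For $j\notin F$, (13) gives $|h_j|\le|u_j|+|f_j|+\xi|z_j|$. By Lemma 1(c), (12) and (14),

$$\|(z+\kappa y)_F\|\le\xi\|h\|+C\|h_{F^c}\|\le C(\xi+\sqrt\zeta)\,\zeta\sqrt N.$$

For $j\in D^+$, the choice of $a$ ensures that

$$|w_j+f_j+z_j+\kappa y_j|=(1+\kappa/\gamma_j)|\mu_j|\le|w_j|/2.$$

It follows that

$$\|w_{D^+}\|\le2\|f\|+2\|(z+\kappa y)_F\|\le C(\xi+\sqrt\zeta)\,\zeta\sqrt N.$$

Since $\lambda^+\ge1/C$ and $\xi,\zeta$ are small, the square of the right side is at most $\zeta^2N\lambda^+$. This completes (10).

*The bound (11).* For any $x$, apply Lemma 1(b) to $x-\Phi^\dagger\Phi x$. This gives $\|x\|\le C\|x_{(B\cup F_0)^c}\|+C\|\Phi x\|$, so (6) implies $v_j\le C$ for every $j$. Hence

$$\gamma_j^+-2w_j^2\le2(\mu_j-w_j)^2+C,$$

and (14) proves (11). ∎

**Lemma 4:** Suppose that $\|\epsilon\|^2+N\sigma^2\le N\lambda_*$ and that

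$$\min_j\gamma_j\ge\frac{\lambda_*}C,\qquad \sum_j\frac{w_j^2}{\gamma_j}\le CN,\qquad \sum_j(\gamma_j-2w_j^2)_+\le CN\lambda_*.$$

Then $L(\gamma)\le\Lambda(\lambda_*)+CN$, with a larger $C$.

*Proof:* Taking $x=w+\Phi^\dagger\epsilon$ in (5) bounds the quadratic term by $CN$. Hadamard's inequality, applied to $I+\Gamma^{1/2}\Phi^T\Phi\Gamma^{1/2}/\lambda_*$, gives

$$\log|\Sigma_t|\le N\log\lambda_*+\sum_j\log(1+C\gamma_j/\lambda_*).$$

The $j$th summand is at most $\log_+(w_j^2/\lambda_*)+C+C(\gamma_j-2w_j^2)_+/\lambda_*$. ∎

We now turn to lower bounds on the cost. For $x\in\mathbb R^M$, append the residual to form $\tilde x=(x,\ t-\Phi x)\in\mathbb R^{M+N}$. Let $S(x)$ index its $N$ entries of largest modulus.

**Lemma 5:** Fix $\lambda_*>0$ with $\|\epsilon\|^2\le N\lambda_*$ and $|B(\lambda_*)|\le(1-\eta)N$. With high probability, every $x$ with $\|x-w\|^2\ge N\lambda_*$ satisfies

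$$\sum_{j\in S(x)}\log\tilde x_j^2\ \ge\ \Lambda(\lambda_*)+\frac{\eta N}2\log\frac{\|x-w\|^2}{N\lambda_*}-CN. \tag{15}$$

*Proof:* Fix $\rho\ge\lambda_*$ and a large integer $A$. Consider the shell

$$\sqrt{N\rho}\le\|x-w\|\le e\sqrt{N\rho}.$$

Define the depth of an entry by $d_j=\lfloor\log_+(\sqrt\rho/|\tilde x_j|)\rfloor$, allowing $d_j=\infty$. We claim that

$$\mathbb P\Big(\|\Phi\|\le C\text{ and some }x\text{ in the shell has }\sum_{j\in S(x)}d_j\ge AN\Big)\le AN\,(CAe^{-A})^N. \tag{16}$$

Rescale so that $\rho=1$, and put $\tilde w=(w,0)$. Suppose that such an $x$ exists, and write $S=S(x)$. Then

$$[\Phi,\,I](\tilde x-\tilde w)=\epsilon,\qquad \|\tilde x-\tilde w\|\le C\sqrt N.$$

Let $\ell$ be the least positive integer for which the truncated depths $\bar d_j=\min\{d_j,\ell\}$ satisfy $\sum_{j\in S}\bar d_j\ge AN$. Then

$$A\le\ell\le AN,\qquad AN\le\sum_{j\in S}\bar d_j\le(A+1)N.$$

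By minimality, some $j\in S$ has $d_j\ge\ell$. Every entry outside $S$ therefore has modulus at most $\tau=e^{-\ell}$.

Set those entries to zero, and round the entries in $S$ toward zero to multiples of $\tau$. Call the result $x'=(x'_1,x'_2)\in\mathbb R^M\times\mathbb R^N$. It lies within $\tau\sqrt{M+N}$ of $\tilde x$. For large $A$,

$$\|x'-\tilde w\|\le C\sqrt N,\qquad \|x'_1-w\|\ge\tfrac12\sqrt N, \tag{17}$$

and

$$\|\Phi(x'_1-w)+x'_2-\epsilon\|\le C\tau\sqrt N. \tag{18}$$

We count the possible $x'$ satisfying (17) for given $S$, $\ell$ and $(\bar d_j)$. A coordinate with $\bar d_j\ge1$ takes at most $3e^{-\bar d_j}/\tau$ values. The $n_0$ coordinates with $\bar d_j=0$ lie in a fixed ball of radius $C\sqrt N$. By a volume bound, they take at most $C^N\tau^{-n_0}$ joint values. Thus $x'$ belongs to a deterministic list of length at most

$$C^N\tau^{-N}e^{-AN}.$$

For each member of this list, $\Phi(x'_1-w)$ has independent Gaussian entries of variance at least $1/4$. Event (18) therefore has probability at most $(C\tau)^N$, and the powers of $\tau$ cancel.

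There are at most $2^{M+N}$ choices of $S$ and $AN$ choices of $\ell$. The number of depth profiles is at most $\binom{(A+2)N}{N}\le(e(A+2))^N$. This proves (16).

Now apply (16) for each $m=0,1,2,\dots$, with

$$\rho_m=e^{2m}\lambda_*,\qquad A_m=A_0+\lceil\eta m/2\rceil.$$

For a large enough integer $A_0$, the failure probabilities sum to at most $Ce^{-N}$. Outside these events, every $x$ in the $m$th shell satisfies

$$\sum_{j\in S(x)}\log_+(\rho_m/\tilde x_j^2)\le2(A_m+1)N\le\eta mN+CN.$$

The set $B(\rho_m)$ has at most $N$ elements, and $\log_+|\cdot|$ is 1-Lipschitz. Hence

$$\sum_{j\in S(x)}\log_+\frac{\tilde x_j^2}{\rho_m}\ge\sum_{j\in B(\rho_m)}\log_+\frac{x_j^2}{\rho_m}\ge\sum_j\log_+\frac{w_j^2}{\rho_m}-2eN.$$

The last two displays bound the left side of (15) below by $\Lambda(\rho_m)-\eta mN-CN$. Since $|B(\lambda_*)|\le(1-\eta)N$, we have $\Lambda(\rho_m)\ge\Lambda(\lambda_*)+2\eta mN$. Finally, $m\ge\frac12\log\big(\|x-w\|^2/(N\lambda_*)\big)-1$. ∎

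**Lemma 6:** On the events of Lemmas 1 and 5, the following holds for all $\gamma\ge0$ and $\sigma\ge0$ with $\Sigma_t$ invertible. If $\|\mu-w\|^2\ge N\lambda_*$, then

$$L(\gamma)\ge\Lambda(\lambda_*)+\frac{\eta N}2\log\frac{\|\mu-w\|^2}{N\lambda_*}-CN.$$

*Proof:* Put $\tilde\gamma=(\gamma,\sigma^2,\dots,\sigma^2)$ and $S=S(\mu)$. By Lemma 5, the entries $\tilde\mu_j$ with $j\in S$ are nonzero, so the corresponding $\tilde\gamma_j$ are positive.

Expand $|\Sigma_t|$ by the Cauchy–Binet formula and keep only the term indexed by $S$. Lemma 1(a) and (5) then give

$$L(\gamma)\ge\sum_{j\in S}\Big(\log\tilde\gamma_j+\frac{\tilde\mu_j^2}{\tilde\gamma_j}\Big)-CN\ge\sum_{j\in S}\log\tilde\mu_j^2-CN.$$

Now apply (15). ∎

Call a level $\lambda_*>0$ **admissible** if

$$\|\epsilon\|^2+N\sigma^2\le cN\lambda_*,\qquad |B(\lambda_*)|\le(1-\eta)N.$$

**Theorem:** For each $0<\eta<1/2$ there are $c,C_0>0$ with the following properties. Let $\Phi$ have independent $\mathcal N(0,1/N)$ entries, with $(1+\eta)N\le M\le N/\eta$. Let $w$, $\epsilon$ and $\sigma\ge0$ be fixed.

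*(i) The evidence controls the error.* Fix an admissible $\lambda_*$, and define the oracle hyperparameters $\gamma_j^\circ=w_j^2+\lambda_*$. With probability at least $1-C_0e^{-cN}$, every $\gamma\ge0$ with $\Sigma_t$ invertible satisfies

$$\|\mu-w\|^2\le C_0N\lambda_*\exp\Big(\frac{2\,[L(\gamma)-L(\gamma^\circ)]_+}{\eta N}\Big).$$

*(ii) EM becomes accurate and stays accurate.* Fix an admissible $\lambda_*$ such that $K(\lambda)\le cN$ for all $\lambda\ge\lambda_*$. With the same probability, the following holds for every positive initialization. Let $\lambda_0$ be the least entry of $\gamma^{(0)}$, and let $r_0\lambda_0$ be its mean entry. If

$$\lambda_0\ge C_0\,r_0^{C_0}\big(\|w\|^2+N\lambda_*\big), \tag{19}$$

then

$$\|\mu^{(n)}-w\|^2\le C_0N\lambda_*\qquad\text{for all }n\ge C_0\log(\lambda_0/\lambda_*).$$

*(iii) Exact recovery implies stability.* Let $w$ have at most $(1-\eta)N$ nonzero entries, and fix any positive initialization. Let $\mathcal A$ be the event that the run with $\epsilon=0$ and $\sigma=0$ has $\gamma_j^{(n)}\to w_j^2$ for all $j$. For $(\epsilon,\sigma)\ne(0,0)$, let $\mathcal B(\epsilon,\sigma)$ be the event that the perturbed run has

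$$\limsup_{n\to\infty}\|\mu^{(n)}-w\|^2>C_0\big(\|\epsilon\|^2+N\sigma^2\big).$$

Then

$$\limsup_{(\epsilon,\sigma)\to0}\mathbb P\big(\mathcal A\cap\mathcal B(\epsilon,\sigma)\big)\le C_0e^{-cN}.$$

*Proof:* Take $c\le\zeta^3/2$, and work on the events of Lemmas 1 and 5.

(i) Lemma 4 gives $L(\gamma^\circ)\le\Lambda(\lambda_*)+CN$. Combine this with Lemma 6.

Parts (ii) and (iii) share one step. Suppose that $\lambda_*$ is admissible, that an iterate is $\lambda$-regular for some $\lambda\ge\lambda_*$, and that $K\le cN$ on $[\lambda_*,\lambda]$. Apply Lemma 3 until the level first drops below $\lambda_*$. This takes at most $1+C\log(\lambda/\lambda_*)$ iterations.

The resulting iterate has $\min_j\gamma_j\ge\lambda_*/C$. By (10), it has $\sum w_j^2/\gamma_j\le M/a+\zeta^2N$. Its predecessor's level was at most $C\lambda_*$, so (11) supplies the last hypothesis of Lemma 4. Its cost is therefore at most $\Lambda(\lambda_*)+CN$.

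The cost never increases afterwards. By Lemma 6, this iterate and all later ones satisfy

$$\|\mu^{(n)}-w\|^2\le CN\lambda_*. \tag{20}$$

In each part it remains only to reach a regular iterate.

(ii) Suppose that $\min_j\gamma_j\ge\lambda\ge C\zeta^{-1}(\|w\|^2+N\lambda_*)$. Then $B(\lambda)$ and $D$ are empty, and $\sigma^2\le\zeta\lambda$. By (5),

$$\|\mu\|^2\le\Big(\max_j\gamma_j\Big)\,t^T\Sigma_t^{-1}t\le\frac{C\|t\|^2}{\lambda}\sum_j\gamma_j\le\zeta\sum_j\gamma_j.$$

Thus Lemma 2 applies. After at most $\lceil\delta^{-5}\log r_0\rceil$ such steps, the spread is at most $1+\sqrt\delta$. Each step divides the level by at most $C$, so (19) keeps the level in the required range throughout.

We have now reached a regular iterate. Every step so far has reduced the level by a fixed factor, which gives the stated iteration count.

(iii) Work on $\mathcal A$, and first consider the noiseless run. Put $B=\mathrm{supp}(w)$ and $g_n=\max_{j\notin B}\gamma_j^{(n)}$, so that $g_n\to0$.

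The vector $z=\mu^{(n)}-w$ lies in $\ker\Phi$. Orthogonality, as in (13), gives $\sum z_j^2/\gamma_j^{(n)}\le\|u\|\|z\|$, where $u_j=w_j/\gamma_j^{(n)}$ remains bounded. Lemma 1(b) then gives $\|z\|\le C\|u\|g_n$. Hence, for all large $n$,

$$\sum_{j\notin B}\big(\mu_j^{(n)}\big)^2=O(g_n^2)\le\zeta\sum_{j\notin B}\gamma_j^{(n)}.$$

Start at a sufficiently large $n$, with $\lambda=\min_j\gamma_j^{(n)}$. At this level and every lower one, $B(\lambda)=B$ and $K(\lambda)\le cN$. The set $D$ is empty, and the remaining hypotheses of Lemma 2 hold from then on.

After finitely many steps the spread is at most $1+\frac12\sqrt\delta$. Replacing the current level by $1-\delta$ times itself makes all the inequalities in (10) strict.

This iterate depends continuously on $(\epsilon,\sigma)$. It remains regular when $(\epsilon,\sigma)$ lies in a neighborhood of zero that depends on $\Phi$. In a small enough neighborhood, its level also exceeds the admissible level

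$$\lambda_*=(\|\epsilon\|^2+N\sigma^2)/(cN).$$

Then (20) holds on the event of Lemma 5 for this $\epsilon$ and $\lambda_*$. As $(\epsilon,\sigma)\to0$, the probability that it lies outside the neighborhood tends to zero. This proves (iii). ∎

## 4. RESULTS

We now apply the theorem to two classes of weights, and then discuss its assumptions. The dictionary is as in the theorem, and the initialization satisfies (19). Any sufficiently large multiple of a fixed positive vector does so.

### 4.1. Arbitrary Weights

Let $k\le cN/2$, and let $w_{[k]}$ retain the $k$ largest entries of $w$. Suppose that

$$\mathcal E=\|\epsilon\|^2+N\sigma^2+\|w-w_{[k]}\|^2>0,$$

and choose $\lambda_*=2\mathcal E/(cN)$. For $\lambda\ge\lambda_*$, both $K(\lambda)$ and $|B(\lambda)|$ are at most $k+\mathcal E/\lambda\le cN$. Part (ii) gives, with high probability,

$$\|\mu^{(n)}-w\|^2\le\frac{2C_0}{c}\Big(\|\epsilon\|^2+N\sigma^2+\|w-w_{[k]}\|^2\Big)$$

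for all $n\ge C_0\log(\lambda_0/\lambda_*)$.

With $\sigma=0$, SBL is thus stable and instance optimal in probability, in the sense established for BP in [11, 12]. The dependence on the noise is optimal up to the constant. Indeed, every exact fit $\mu$ satisfies $\|\mu-w\|\ge\|\epsilon\|/\|\Phi\|$.

### 4.2. Beyond the Basis Pursuit Threshold

Let $w$ have $k\le(1-\eta)N$ nonzero entries, with at most $cN/3$ magnitudes in any interval $[s,2s)$. For large $N$, this can be met with a dynamic range that does not depend on $N$. For every $\lambda$,

$$K(\lambda)\le\frac{2cN}3\sum_{i\ge0}4^{-i}<cN.$$

For $(\epsilon,\sigma)\ne(0,0)$, take $\lambda_*=(\|\epsilon\|^2+N\sigma^2)/(cN)$. Part (ii) gives, with high probability and for the same range of $n$,

$$\|\mu^{(n)}-w\|^2\le\frac{C_0}{c}\big(\|\epsilon\|^2+N\sigma^2\big). \tag{21}$$

This holds at every noise level. If each nonzero magnitude exceeds twice the square root of the right side, the $k$ largest entries of $\mu^{(n)}$ identify the generating columns.

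For fixed $M/N>1$, BP fails with high probability once $k/N$ exceeds a threshold strictly below one [14]. At $M/N=2$ this threshold is about $0.39$. The failure occurs without noise and for any magnitudes. Since $\eta$ is arbitrary, (21) covers every fixed sparsity fraction between that threshold and one.

Part (iii) gives a second contrast. The noise sensitivity of $\ell_1$ methods diverges at the edge of their recovery region [15]. For $k\le(1-\eta)N$, the small-noise sensitivity of SBL is bounded by one constant throughout its recovery region, wherever the edge lies. How small the noise must be in part (iii) depends on the instance.

### 4.3. Re-estimated Variance and Independence

Part (ii) remains true if $\sigma^2$ starts at a value allowed by the theorem and is then re-estimated by the EM rule of [2]:

$$\sigma_+^2=\frac1N\Big(\|t-\Phi\mu\|^2+\sigma^2\sum_j(1-v_j/\gamma_j)\Big)\le\sigma^2\Big(1+\frac{\sigma^2\|\Sigma_t^{-1}t\|^2}N\Big).$$

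During the descent, $\|\Sigma_t^{-1}t\|^2\le N/\lambda$. This follows from (14), or from the size of $\lambda$ in the initial steps. The levels decrease geometrically, so $\sigma^2$ at most doubles before the level reaches $\lambda_*$. The choice $c\le\zeta^3/2$ allows for this. Afterwards Lemma 6 applies to every $\sigma$, so even a collapse of the estimated variance to zero preserves the error bound.

Independence of $\epsilon$ and $\Phi$ cannot be dropped from part (i). Take $\sigma=0$ and a set $S$ of $N-1$ columns containing the support of $w$. The distance from one of these columns to the span of the others is typically of order $N^{-1/2}$. There is thus a unit vector $z$ supported on $S$ with $\|\Phi z\|=O(N^{-1/2})$.

Choose $\epsilon=\Phi z$, fix $\gamma_j=1$ on $S$, and let the other hyperparameters tend to zero together. Then $L\to-\infty$ and $\mu\to w+z$. The error is at least of order $\sqrt N\,\|\epsilon\|$.

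## 5. CONCLUSIONS

For Gaussian dictionaries with $M/N$ bounded and bounded away from one, we have explained why SBL tolerates independent noise that it does not model. Under the hypotheses of part (ii), EM first attains essentially the evidence of an oracle. Inaccurate models cannot match that evidence, so fitting the noise afterwards does only bounded harm. With well-spread magnitudes, this remains true far beyond the range of Basis Pursuit.

Several questions remain open. Our constants are not explicit, and the argument does not give constants that stay bounded as $M/N$ grows. Small random initializations are covered only conditionally, by part (iii). Finally, the noisy experiment in [1] used a Toeplitz dictionary, and our proof does not cover that case.
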